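# Preselection Bandits with an Unknown Selector

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine what can be achieved in the Preselection Bandit problem from observed choices alone. A learner offers $l$ out of $n$ arms, a noisy selector picks one, and the learner earns its latent utility without observing it. Existing guarantees require the Plackett-Luce model together with a preciseness parameter that choice data cannot reveal. We drop both requirements. If only this parameter is unknown, the best attainable share of the optimal utility is exactly $\frac12+\frac1{2\sqrt l}$. The share $\frac12$ remains attainable under every log-concave noise distribution. For general monotone choice models, the best share is exactly $1/\Lambda_l$, where $\Lambda_l=\sum_{k\le l}(\sqrt k-\sqrt{k-1})^2$. We also give efficient algorithms that know neither the noise nor the utility scale. One attains the share $\frac12$ against any log-concave selector. The other attains any share below $1/\Lambda_l$, even if that selector changes in every round. Their additive regret of $\tilde O(\sqrt{nT})$ is optimal up to logarithmic factors.

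## 1. Introduction

The Preselection Bandit (Pre-Bandit) problem of Bengs & Hüllermeier (2020) is a preference-based variant of the multi-armed bandit problem. A *learner* proposes a subset of arms, an imperfect *selector* chooses one of them, and the value of the subset is the expected latent utility of the chosen arm. Examples are a search engine filling a page of results, or a system shortlisting algorithms for a noisy benchmark.

When the size of the subset is fixed, the best arms need not form the best preselection. Mediocre arms distract the selector, so it can pay to fill the subset with very poor arms as decoys. Bengs & Hüllermeier exhibit this effect under the Plackett-Luce (PL) model, in which an arm of utility $v_i$ is chosen with probability proportional to $v_i^\gamma$. They close by asking how far the PL assumption can be relaxed, and what regret should then mean.

There is an obstacle even within the PL model. The right number of decoys depends on $\gamma$, but $\gamma$ is not identifiable, so their algorithm takes it as an input. We therefore ask: *what share of the optimal utility can a learner guarantee if it is told nothing about the selector?* With

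$$\Lambda_l=\sum_{k=1}^l\big(\sqrt k-\sqrt{k-1}\big)^2=\tfrac14\ln l+O(1),$$

the answer for $n\ge 2l$ is as follows.

| Class of selectors | Best attainable share |
|---|---|
| PL with unknown $\gamma$ | exactly $\frac12+\frac1{2\sqrt l}$ |
| Unknown log-concave noise | between $\frac12$ and $\frac12+\frac1{2\sqrt l}$ |
| Mixtures of PL selectors with different $\gamma$ | exactly $1/\Lambda_l$ |
| All strictly monotone choice models | exactly $1/\Lambda_l$ |

Thus, once $\gamma$ is unknown, the PL assumption is worth very little. For one selector, allowing arbitrary log-concave noise costs at most $1/(2\sqrt l)$. For a population of selectors, allowing arbitrary monotone behavior costs nothing. The share $\frac12$ comes from a simple rule: *offer as few of the best arms as are needed for them to win half of the time, and fill up with the worst arms.*

Section 2 covers related work, and Section 3 fixes the model. Section 4 defines the regret, identifies the good preselections and states the lower bounds. Section 5 presents the algorithms, and Section 6 concludes. The proofs are in the supplementary material.

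## 2. Related Work

Bengs & Hüllermeier (2020) give a regret bound of order $\sqrt{nT\log T}$ for PL selectors with known $\gamma$. Its constant grows as the smallest score decreases. The idea of combining best and worst arms is theirs. The contextual variant of El Mesaoudi-Paul et al. (2020) keeps the PL model and values a subset by its best arm, so decoys play no role.

Learning from subset choices beyond the PL model has mostly targeted a best arm (Saha & Gopalan, 2020; Agarwal et al., 2020) or a ranking (Alovisetti et al., 2026). These targets depend only on the order of the utilities, whereas ours does not. Lemma C.6 below plays the role of the advantage ratio of Saha & Gopalan. Assortment bandits (Agrawal et al., 2019; Chen et al., 2018) do value a subset as a whole, but they assume known revenues and a parametric choice model.

The closest offline results concern assortments of freely chosen size with known revenues. Berbeglia & Joret (2020) prove logarithmic guarantees for revenue-ordered assortments. Gallego & Berbeglia (2022) prove prophet inequalities with factor two for logit and related models. Our rule for the share $\frac12$ resembles the median rule of Samuel-Cahn (1984), but the decoys create a random threshold, and the rule fails for general noise. Measuring the loss due to missing cardinal information follows the idea of distortion in social choice (Procaccia & Rosenschein, 2006).

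Our algorithms use three known devices: racing (Maron & Moore, 1997), randomization within blocks of undistinguished arms (Lattimore et al., 2018), and approachability through regret matching (Blackwell, 1956; Hart & Mas-Colell, 2000).

## 3. Preliminaries

### 3.1. Basic Setting and Notation

Let $2\le l<n$, and let $\mathbb A_l$ be the set of $l$-subsets of $[n]$. The arms have utilities $1\ge v_1\ge\dots\ge v_n\ge v_{n+1}:=0$. This labeling serves the analysis only and is unknown to the learner. We write $S-i+i'$ for the set obtained from $S$ by replacing $i$ with $i'$.

A *selector* is a family of distributions $(p_i(S))_{i\in S}$, $S\in\mathbb A_l$. Throughout, $T$ is the time horizon and $L=\ln(2nT)$.

### 3.2. Choice Models

A selector is *monotone* if the following hold whenever $v_i\ge v_{i'}$.

- **(M1)** If $i,i'\in S$, then $p_i(S)\ge p_{i'}(S)$.
- **(M2)** If $i'\in S$ and $i\notin S$, then $p_h(S-i'+i)\le p_h(S)$ for all $h\in S\setminus\{i'\}$.

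Summing (M2) over $h$ gives $p_i(S-i'+i)\ge p_{i'}(S)$. The selector is *strictly monotone* if (M1) is strict whenever $v_i>v_{i'}$. Both classes are closed under mixtures.

A *random utility selector* picks the arm in $S$ with the largest $X_i=\mu_i+\xi_i$. Here, the location $\mu_i$ is a nondecreasing function of $v_i$, and the $\xi_i$ are i.i.d. with a continuous distribution. Such a selector is monotone. We call it *log-concave* if the noise has a log-concave density, as Gaussian, logistic, exponential and uniform noise do. The PL selector with scores $\theta_i=v_i^\gamma>0$ is the case of standard Gumbel noise and $\mu_i=\gamma\ln v_i$.

### 3.3. Degree of Preciseness

Finite-time bounds require that differences in utility have some effect on the choices. A log-concave selector with noise density $f$ and noise median $m_f$ has *preciseness at least $\gamma$* if

$$4f(m_f)\,(\mu_i-\mu_{i'})\ge\gamma\,(v_i-v_{i'})\qquad\text{for all } i<i'. \tag{1}$$

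A PL selector with exponent $\gamma$ satisfies (1), because $f(m_f)=\frac12\ln 2>\frac14$ and $v_i\le1$. None of our algorithms is given $\gamma$. We abbreviate $\Gamma=1+1/\gamma$.

## 4. The Pre-Bandit Problem with an Unknown Selector

In round $t$, the learner offers $S_t\in\mathbb A_l$ and observes only the chosen arm.

### 4.1. Regret Definition

Let $U(S)=\sum_{i\in S}v_ip_i(S)$ and $U^*=\max_{S\in\mathbb A_l}U(S)$. As in online approximation (Kakade et al., 2009), we define the regret at *share* $\rho$ by

$$\mathcal R_\rho(T)=\sum_{t=1}^T\big(\rho\,U_t^*-U_t(S_t)\big).$$

The index $t$ matters only if the selector changes over time. In that case, the sequence of selectors is fixed in advance, the utilities stay the same, and the benchmark uses the best subset for each individual selector. For a fixed selector and $\rho=1$, this is the regret of Bengs & Hüllermeier.

### 4.2. Most Preferred Subsets

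For $j\in[l]$, let $M_j$ consist of the $j$ best arms, called *leaders*, and the $l-j$ worst arms, called *decoys*. The other $n-l$ arms are *outsiders*.

**Example 1.** Let $l=4$ and $\theta=(1,0.99,0.99,0.99,\frac13,\frac13,\frac13,\frac13)$. The two PL instances below, with $v_i=\theta_i^{1/\gamma}$, generate identically distributed observations.

| | $U(M_1)$ | $U(M_2)$ | $U(M_3)$ | $U(M_4)$ |
|---|---|---|---|---|
| $\gamma=0.001$ | **0.500** | 0.376 | 0.302 | 0.252 |
| $\gamma=0.1$ | 0.500 | 0.713 | 0.842 | **0.928** |

The optimal subset of either instance loses almost half of the utility in the other. The compromise $M_2$ earns about three quarters of the optimum in both.

Let $Q_k(S)=\sum_{i\in S\cap[k]}p_i(S)$ be the probability that one of the $k$ best arms is chosen. Put $q_0=0$, $q_k=Q_k(M_k)$ for $k\in[l]$, and $q_k=1$ for $k>l$. For monotone selectors, Lemma A.1 shows that $q_k=\max_SQ_k(S)$. Hence

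$$U(S)=\sum_{k=1}^n(v_k-v_{k+1})\,Q_k(S),\qquad U^*\le\sum_{k=1}^n(v_k-v_{k+1})\,q_k. \tag{2}$$

A random subset $S$ *secures the share $\rho$* if $\mathbb E\,Q_k(S)\ge\rho q_k$ for all $k$. By (2), it then satisfies $\mathbb E\,U(S)\ge\rho U^*$ simultaneously for all utilities with the given order.

**Theorem 4.1.**

1. *For a PL selector, a lottery over two consecutive sets $M_j,M_{j+1}$ secures the share $\frac12+\frac1{2\sqrt l}$.*
2. *For a log-concave selector, the set $M_j$ with $j=\min\{k:q_k\ge\frac12\}$ secures the share $\frac12$.*
3. *For a monotone selector, a lottery over $M_1,\dots,M_l$ secures the share $1/\Lambda_l$.*

**Corollary 4.2.** *There is one algorithm, given only $n,l,T$, such that $\limsup_T\mathbb E\,\mathcal R_\rho(T)/T\le0$ for every strictly monotone selector and every share $\rho$ that Theorem 4.1 provides for it.*

### 4.3. Lower Bounds

The first lower bound holds even if the learner is told all choice probabilities.

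**Theorem 4.3.** *Let $n\ge2l$, and consider one of the following classes:*

1. *PL selectors, with $\rho_0=\frac12+\frac1{2\sqrt l}$;*
2. *mixtures of PL selectors that differ only in $\gamma$, with $\rho_0=1/\Lambda_l$;*
3. *random utility selectors, with $\rho_0=4/\Lambda_l$.*

*For every $\rho>\rho_0$, the class contains $l$ instances with identical choice probabilities such that, for every algorithm and every $T$, one of them has*

$$\mathbb E\,\mathcal R_\rho(T)\ge\frac{\rho-\rho_0}{2l}\,T.$$

**Remark 1.** Part 3 shows that log-concavity cannot be dropped from Theorem 4.1(2). A single selector with i.i.d. noise can already force a share of order $1/\ln l$.

Conceding a share of the optimum does not remove the cost of learning.

**Theorem 4.4.** *Let $\rho,\gamma\in(0,1]$, $n\ge48l/\rho$ and $T\ge n/\gamma^2$. For every algorithm, there is an instance with a log-concave selector of preciseness at least $\gamma$ such that*

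$$\mathbb E\,\mathcal R_\rho(T)\ge\frac{\rho^2}{96\,\gamma}\sqrt{nT}.$$

## 5. Algorithms

The algorithm of Corollary 4.2 tries all subsets. We now give algorithms that need time $O(n\log n)$ per round and match Theorem 4.4 in $n$ and $T$ up to logarithmic factors. They share a subroutine that imitates $M_j$ without estimating a choice model.

### 5.1. The LDR Algorithm

*Leader-Decoy-Racing* (LDR) maintains a partition of the arms into groups. Each group has a *quota* $(a,b,c)$, which is its supposed number of leaders, outsiders and decoys. Arms in the same group are treated symmetrically, so their win counts are comparable under any monotone selector. Let $\omega=\sqrt{8L}$.

> **Algorithm 1: LDR($j$).** Start with counts $W_i=0$ and one group $[n]$ with quota $(j,n-l,l-j)$. On each call:
>
> 1. Independently from each group, draw $a+c$ arms uniformly at random. Let $S$ be their union.
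> 2. Unless step 3 applies, offer $S$ and report $Z=a/(a+c)$, using the quota of the chosen arm's group.
> 3. *(Probing state.)* If $j=1$ and some group $C$ has quota $(1,b,0)$ with $b\ge1$, toss a fair coin. On heads, act as in step 2 but double the report. On tails, replace a uniform arm of $S\setminus C$ with a uniform arm of $C\setminus S$, offer the resulting set $S'$, and report $Z=0$.
> 4. Increase the count of the chosen arm by one, and set $y_i=\sqrt{W_i}$ for all $i$.
> 5. Refine each group $C$ with $|C|\ge2$ once:
>    - Sort $C$ by decreasing $y_i$. Label the first $a$ arms as leaders, the next $b$ as outsiders and the last $c$ as decoys.
>    - Let $y^+$ and $y^-$ be the largest and smallest values among the labeled outsiders. Set $C^\pm=\{i\in C:|y_i-y^\pm|\le\omega\}$.
>    - Arms outside $C^+\cup C^-$ become singleton groups. The sets $C^+$ and $C^-$ become two groups if they are disjoint, and one group otherwise.
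>    - The quota of each new group counts its labels.

Every non-singleton group has $b\ge1$, so step 5 is well defined. Step 3 is needed because a lone leader may beat weak decoys almost always, whether or not it is the best arm.

Let $\mathbb E_t$ denote expectation given the past and the index of the subroutine called in round $t$. Put $\varepsilon(N)=3\cdot10^5\,L^{5/2}\sqrt{nN}$.

**Theorem 5.1.** *Let each round's selector be log-concave with preciseness at least $\gamma$, and let each round be assigned adaptively to one of LDR(1), …, LDR($l$). With probability at least $1-1/T$, for all $j$ and $N$, the sums over the first $N$ calls of LDR($j$) satisfy*

$$\sum_t\big|\mathbb E_tZ_t-q_{j,t}\big|\le\varepsilon(N),\qquad\sum_t\big(U_t(M_j)-\mathbb E_tU_t(S_t)\big)\le200\,\Gamma\,\varepsilon(N).$$

### 5.2. The MB Algorithm

*Median-Bisection* (MB) searches for the index in Theorem 4.1(2). A test can only last long if $q_j$ is close to $\frac12$, and in that case the test itself earns almost the desired share.

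> **Algorithm 2: MB.** Set $j_-=0$ and $j_+=l$.
>
> 1. While $j_+-j_->1$, let $j=\lfloor(j_-+j_+)/2\rfloor$. Call LDR($j$) until its $N$ reports satisfy $|\sum Z-N/2|>2\varepsilon(N)$. Set $j_+=j$ if $\sum Z>N/2$, and $j_-=j$ otherwise.
> 2. Call LDR($j_+$) in all remaining rounds.

**Theorem 5.2.** *There is an absolute constant $C$ such that, for every log-concave selector with preciseness at least $\gamma$,*

$$\mathbb E^{\mathrm{MB}}\,\mathcal R_{1/2}(T)\le C\,\Gamma\,L^3\sqrt{nT}.$$

The bound depends neither on $l$ nor on a smallest score or choice probability.

### 5.3. The DM Algorithm

*Deficit-Matching* (DM) handles changing selectors. It estimates how far the learner lags behind at each threshold $k$ in (2), and picks a lottery that balances these deficits.

> **Algorithm 3: DM($\eta$).** Let $\mathcal J=\{\min(l,\lfloor(1+\eta)^i\rfloor):i\ge0\}$, and set $G_k=0$ for $k\in\mathcal J$. In each round:
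>
> 1. Set $c_k=\max(G_k,0)$ and $\nu_j=jc_j/\sum_{k\in\mathcal J}c_k\min(j,k)$, with $\nu=0$ if $c=0$.
> 2. Give each $j\in\mathcal J$ the probability $(1-\eta)\nu_j/\Lambda_l$, and spread the remaining probability uniformly. Call the resulting distribution $\lambda$.
> 3. Draw $J\sim\lambda$, call LDR($J$), and receive $Z$.
> 4. For every $k\in\mathcal J$, add $Z\big(1_{\{k=J\}}-\nu_J\min(1,k/J)\big)/\lambda_J$ to $G_k$.

By Lemma A.2, the remaining probability in step 2 is at least $\eta$.

**Theorem 5.3.** *There is an absolute constant $C$ such that, for every $\eta\in(0,\frac12]$ and every sequence of log-concave selectors with preciseness at least $\gamma$,*

$$\mathbb E^{\mathrm{DM}}\,\mathcal R_{(1-2\eta)/\Lambda_l}(T)\le C\,\Gamma\,\eta^{-2}L^{7/2}\sqrt{nT}.$$

**Remark 2.** For $T\ge n$, the choice $\eta=\frac12(n/T)^{1/6}$ gives regret $\tilde O(\Gamma n^{1/6}T^{5/6})$ at the exact share $1/\Lambda_l$. No larger share is attainable for all $\gamma>0$. This follows by drawing the selectors independently from the mixtures of Theorem 4.3(2), whose exponents are bounded away from zero.

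## 6. Conclusion

We have determined how much of the optimal utility can be earned from choices alone. The share is essentially one half for a selector with log-concave noise, and exactly $1/\Lambda_l$ for populations and for general monotone behavior. Preselections made of best and worst arms achieve these shares, and under log-concave noise they can be learned efficiently without a model.

Some questions remain open. For log-concave noise and finite $l$, our bounds differ by $1/(2\sqrt l)$. We also do not know whether regret of order $\sqrt T$ is possible at exactly the shares $1/\Lambda_l$ and $\frac12+\frac1{2\sqrt l}$. Finally, we have not optimized constants or logarithmic factors, and we have not tested the algorithms empirically.

---

# Supplementary Material

## A. Proofs of Theorem 4.1 and Corollary 4.2

**Lemma A.1.** *For a monotone selector, $Q_k(S)\le q_k$ for all $S$ and $k$. Moreover, $q_k$ is nondecreasing in $k$, and $Q_k(M_j)\ge q_j\min(1,k/j)$.*

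*Proof.* The first claim is trivial for $k>l$, so let $k\le l$. If $S$ misses an arm of $[k]$, insert it in place of an arm outside $[k]$. By (M2), the total probability of the arms outside $[k]$ does not increase. Once $[k]\subseteq S$, replace outsiders of $M_k$ with missing decoys. By (M2), this does not decrease $Q_k$, and we arrive at $M_k$.

Consequently, $q_k\le Q_{k+1}(M_k)\le q_{k+1}$. The last claim is immediate for $k\ge j$, and it follows from (M1) for $k<j$. ∎

**Lemma A.2.** *Let $c\in[0,\infty)^l$ be nonzero and $u_j=\sum_kc_k\min(j,k)$. Then $\sum_jjc_j/u_j\le\Lambda_l$.*

*Proof.* Put $d_j=\sum_{k\ge j}c_k=u_j-u_{j-1}$. Summation by parts gives

$$\sum_{j=1}^l\frac{jc_j}{u_j}=1+\sum_{j=2}^ld_j\Big(\frac j{u_j}-\frac{j-1}{u_{j-1}}\Big).$$

With $x=u_{j-1}/u_j$, the $j$th term equals $2j-1-jx-(j-1)/x$. This is at most $2j-1-2\sqrt{j(j-1)}=(\sqrt j-\sqrt{j-1})^2$. ∎

**Lemma A.3.** *For a log-concave selector, $M_j$ secures the share $\min(q_j,1-q_{j-1})$.*

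*Proof.* For $k\ge j$, we have $Q_k(M_j)\ge q_j\ge q_jq_k$. Let $k<j$. Define $A=\max_{i\le k}X_i$ and $H=\max_{k<i\le j}X_i$. Let $B$ be the maximum of the $X_i$ over the decoys of $M_{j-1}$. These three variables are independent, because $n>l$. We write $f$ and $F$ with subscripts for densities and distribution functions.

We claim that, for $x<y$,

$$f_A(y)F_B(y)f_B(x)\ge f_A(x)F_B(x)f_B(y). \tag{3}$$

Write $f_A=\sum_af_aG_a$ and $f_B=\sum_bf_bG_b$, where $G_a$ and $G_b$ are the products of the distribution functions of the other arms in the respective maximum. Since $F_B=F_bG_b$, the term $(a,b)$ on the left of (3) is

$$f_a(y)f_b(x)\cdot G_a(y)F_b(y)\cdot G_b(x)G_b(y).$$

The term on the right has $x$ and $y$ exchanged. Log-concavity and $\mu_a\ge\mu_b$ give $f_a(y)f_b(x)\ge f_a(x)f_b(y)$, and $G_aF_b$ is nondecreasing. This proves (3).

Multiplying (3) by $F_H(y)-F_H(x)$ and integrating over $x<y$ yields $\int f_AF_BF_H\ge\int f_AF_B\cdot\int f_BF_H$. Therefore

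$$Q_k(M_j)\ge\mathbb P(A>B,\,A>H)\ge\mathbb P(A>B)\,\mathbb P(B>H).$$

The decoys of $M_{j-1}$ are among those of $M_k$, so $\mathbb P(A>B)\ge q_k$. The variable $H$ is stochastically dominated by $\max_{i<j}X_i$, so $\mathbb P(B>H)\ge1-q_{j-1}$. ∎

*Proof of Theorem 4.1.* (1) Normalize $\theta_1=1$. Let $\Theta_k=\sum_{i\le k}\theta_i$ and $\Sigma_k=\sum_{i\in M_k}\theta_i$, so that $q_k=\Theta_k/\Sigma_k$ for $k\le l$. The sequence $\Sigma_k$ is nondecreasing, and $w:=\Sigma_1$ lies in $[\Theta_1,\Theta_l]$. Choose $j<l$ and $s\in[0,1]$ with $(1-s)\Theta_j+s\Theta_{j+1}=w$, and put $\Sigma=(1-s)\Sigma_j+s\Sigma_{j+1}$.

Offer $M_j$ with probability $(1-s)\Sigma_j/\Sigma$, and $M_{j+1}$ otherwise. Then $\mathbb E\,Q_k=\Theta_k/\Sigma\ge q_kw/\Sigma$ for $k\le j$, and $\mathbb E\,Q_k\ge w/\Sigma$ for $k>j$. Hence the lottery secures $w/\Sigma$.

The decoys of $M_k$ have total score at most $(w-1)(l-k)/(l-1)$. Also, $\Theta_k\le k$ implies $j+s\ge w$. Thus

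$$\frac\Sigma w\le1+\frac{(w-1)(l-w)}{w(l-1)}\le1+\frac{(\sqrt l-1)^2}{l-1}=\frac{2\sqrt l}{\sqrt l+1}.$$

(2) This follows from Lemma A.3.

(3) Let $(u_j)_{0\le j\le l}$ be the least concave majorant of $(q_j)_{0\le j\le l}$. It is nondecreasing, with $u_0=0$ and $u_l=1$. Put $d_j=u_j-u_{j-1}$, $d_{l+1}=0$ and $c_j=d_j-d_{j+1}\ge0$. Then $u_j=\sum_kc_k\min(j,k)$, and $c_j>0$ implies $u_j=q_j$. For $\nu_j=jc_j/u_j$, Lemma A.1 gives

$$\sum_j\nu_jQ_k(M_j)\ge\sum_jc_j\min(j,k)=u_{\min(k,l)}\ge q_k.$$

By Lemma A.2, $\sum_j\nu_j\le\Lambda_l$. Normalizing $\nu$ completes the proof. ∎

*Proof of Corollary 4.2.* Offer every subset $\lceil\sqrt T\rceil$ times, and order the arms by their total number of wins. Let $\hat Q_k$ be the resulting empirical version of $Q_k$. In the remaining rounds, use a lottery that maximizes $\min_k\mathbb E\,\hat Q_k(S)/\max_{S'}\hat Q_k(S')$.

By strict monotonicity, an arm of larger utility has a strictly larger value of $\sum_{S\ni i}p_i(S)$. Arms of equal utility are interchangeable by (M1) and (M2). Hence, with probability tending to one, the order is correct up to ties, and the $\hat Q_k$ converge to the $Q_k$ in probability. The limiting denominators satisfy $q_k\ge1/l$. So the lottery secures $\rho-o(1)$ with probability $1-o(1)$, while exploration takes $o(T)$ rounds. ∎

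## B. Proofs of Theorems 4.3 and 4.4

*Proof of Theorem 4.3.* For small $\zeta>0$, let $x_1=0$, $x_i=\zeta^{l+1-i}$ for $2\le i\le l$, and $x_i=1$ for $i>l$. Instance $k\in[l]$ has utilities

$$v_i^{(k)}=\exp(-a_kx_i),\qquad a_k=\zeta^{k-l-1/2}.$$

As $\zeta\to0$, these converge to $1_{\{i\le k\}}$.

In each class, we construct a selector whose choice probabilities do not depend on $k$. In the limit $\zeta\to0$, a subset containing $m\ge1$ arms of $[l]$ will give each of them probability $r_m/m$, for some $r_m>0$. In instance $k$, the limiting utility of this subset is then at most $r_m\min(1,k/m)$, while the optimum is at least $r_k$. Subsets with $m=0$ have limiting utility zero.

It suffices to find a probability vector $\alpha$ such that

$$\sum_{k=1}^l\alpha_k\,\frac{r_m}{r_k}\min(1,k/m)\le\rho_0\qquad\text{for all }m\in[l]. \tag{4}$$

Indeed, for small $\zeta$, every $S$ then satisfies $\sum_k\alpha_kU^{(k)}(S)/U^{(k)*}\le(\rho+\rho_0)/2$. The offered subsets have the same law in all instances, and $U^{(k)*}\ge1/l$. So some instance has the claimed regret.

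(1) Use the PL scores $\theta_i=e^{-sx_i}$ with $s=\ln(1+\sqrt l)$. In instance $k$, they correspond to $\gamma=s/a_k$. We get

$$r_m=\frac m{\Sigma_m},\qquad\Sigma_m=\frac{\sqrt l\,(m+\sqrt l)}{1+\sqrt l}.$$

With $\alpha_1=\alpha_l=\frac12$, the left side of (4) equals $(\sqrt l+m)/(2\Sigma_m)=\frac12+\frac1{2\sqrt l}$.

(2) Use the same scores with the random exponent $s=\zeta-\ln\sin^2\varphi$, where $\varphi$ is uniform on $(0,\pi/2)$. By dominated convergence,

$$r_m=\frac2\pi\int_0^{\pi/2}\frac{m\,d\varphi}{m\cos^2\varphi+l\sin^2\varphi}=\sqrt{m/l}.$$

Let $d_k=\sqrt k-\sqrt{k-1}$ for $k\le l$, and $d_{l+1}=0$. Put $\alpha_k=\sqrt k\,(d_k-d_{k+1})/\Lambda_l\ge0$. Summation by parts shows $\sum_k\alpha_k=\sum_kd_k^2/\Lambda_l=1$. The left side of (4) equals

$$\frac1{\Lambda_l\sqrt m}\sum_k(d_k-d_{k+1})\min(k,m)=\frac1{\Lambda_l\sqrt m}\sum_{k\le m}d_k=\frac1{\Lambda_l}.$$

(3) Let $h(u)=\min\{1,(l(1-u))^{-1/(2l)}\}$ on $[0,1]$, with $h(1)=1$. This function is continuous and nondecreasing, and $1-h(u)\le(1-u)/2$. Define $F(x)=0$ for $x\le0$, $F(x)=h(0)x$ on $[0,1]$, and $F(x+1)=h(F(x))$ for $x\ge0$. Then $F$ is a continuous distribution function. Use it as the noise distribution, with $\mu_i=-x_i$.

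Let $Y$ be the minimum of $m$ independent uniform variables on $[0,1]$, and put $z=m/l$. Conditioning on the largest noise among the $m$ arms of $[l]$ gives

$$r_m=\mathbb E\,h(1-Y)^{l-m}=\mathbb E\min\{1,(lY)^{-(1-z)/2}\}.$$

Since $\mathbb P(Y\le1/m)\ge1-1/e$, we have $r_m\ge0.63\sqrt z$. The density of $Y$ is at most $m$, so $\mathbb E\,Y^{-1/2}\le2\sqrt m$. Jensen's inequality yields

$$r_m\le(2\sqrt z)^{1-z}\le2e^{1/(2e)}\sqrt z\le2.5\sqrt z.$$

Thus $r_m/r_k\le4\sqrt{m/k}$, and the weights from part (2) satisfy (4). ∎

*Proof of Theorem 4.4.* Let $\delta=\frac\rho{24}\sqrt{n/T}$. Independently, each arm is *good* with probability $l/n$. Good arms have utility $\delta/\gamma\le1$, and the others have utility zero. The selector has standard Gumbel noise and $\mu_i=\gamma v_i$.

The number $B$ of good arms has mean $l$ and variance at most $l$, so $\mathbb E\min(B,l)\ge l/2$. Hence $\mathbb E\,U^*\ge\delta/(2\gamma)$.

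Let $a_i$ and $b_i$ be the expected fractions of rounds in which arm $i$ is offered, given that it is good and not good, respectively. Let $\bar a$ and $\bar b$ be their averages over $i$. Since $(1-l/n)\sum_ib_i\le l$, we have $\bar b\le2l/n$.

An offered arm that is not good wins with some probability $p\le1/l$. Making it good changes the choice distribution by the Kullback-Leibler divergence

$$\ln\big(1+p(e^\delta-1)\big)-p\delta\le\delta^2/l.$$

Condition on the status of the other arms, and apply the chain rule and Pinsker's inequality. Averaging with Jensen's inequality gives

$$\bar a\le\bar b+\delta\sqrt{T\bar b/(2l)}\le2l/n+\delta\sqrt{T/n}\le\rho/12.$$

On average, $l\bar a$ good arms are offered, and each is chosen with probability at most $3/l$. The learner therefore earns at most $\rho\delta/(4\gamma)$ per round on average. The regret, averaged over the instances, is at least $T\rho\delta/(4\gamma)$, which is the claimed bound. ∎

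## C. Proof of Theorem 5.1

### C.1. Notation and relevant terms

Consider one call of LDR($j$), and drop the time index. Plain expectations in this section refer to the random draws within this call. For a group $C$, write $R=C\cap M_j$ and $O=C\setminus M_j$. For an arm $i$, let $R(i)$ and $O(i)$ be these sets for the group of $i$.

Let $w(i)=\mathbb E[1_{\{i\in S\}}p_i(S)]$, with $S$ from step 1. In the probing state, define $w'(i)$ in the same way from $S'$. Otherwise, put $w'=w$. Arm $i$ is chosen with probability $\bar w(i)=(w(i)+w'(i))/2$.

Let $i<i'$ belong to the same group, and let $\tau$ be their transposition. The law of $S$ is invariant under $\tau$, so

$$w(i)-w(i')=\mathbb E\big[1_{\{i'\in S\}}\big(p_i(\tau S)-p_{i'}(S)\big)\big]. \tag{5}$$

The integrand is nonnegative by (M1) and (M2). The same holds for $w'$ and $S'$. Consequently,

$$\sigma(i,i'):=2|\bar w(i)-\bar w(i')|=|w(i)-w(i')|+|w'(i)-w'(i')|.$$

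With empty averages read as zero, define the *imbalance*

$$V=\sum_{i=1}^n\Big(\frac1{|R(i)|}\sum_{i'\in R(i)}\sigma(i,i')+\frac1{|O(i)|}\sum_{i'\in O(i)}\sigma(i,i')\Big).$$

The quotas are *correct* if they equal the true numbers of leaders, outsiders and decoys. In that case, $|S\cap O|=|R\setminus S|$ in each group. Let $\pi:S\to M_j$ fix $S\cap M_j$ and map each $S\cap O$ to $R\setminus S$ by a uniformly random bijection. Put

$$\Delta_i=\big|p_i(S)-p_{\pi(i)}(S-i+\pi(i))\big|,\qquad D=\sum_{i\in S\setminus M_j}\Delta_i.$$

An arm $i\in S\setminus M_j$ is *raised* if $\pi(i)$ is a leader, and *lowered* if $\pi(i)$ is a decoy.

### C.2. Outline of the proof

Racing keeps the cumulative imbalance small.

**Lemma C.1.** *With probability at least $1-1/T$, the following holds for all $j$. The quotas are always correct, and the first $N\ge nL$ calls satisfy $\sum_tV_t\le920L^{3/2}\sqrt{nN}$.*

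The next three lemmas assume correct quotas. The first of them bounds the effect of exchanging one arm at a time.

**Lemma C.2.** $\mathbb E\,D\le16LV+ne^{-2L}$.

The central step passes from single exchanges to all exchanges at once. It replaces the independence of irrelevant alternatives, which is only available in the PL model.

**Lemma C.3.** $\sum_{i\in S}|p_i(S)-p_{\pi(i)}(M_j)|\le4D$.

**Lemma C.4.** *With $A=20\,\mathbb E\,D+2V$, we have $|\mathbb E_tZ-q_j|\le A$ and $U(M_j)-\mathbb E_tU(S_t)\le200\,\Gamma A$.*

**Conclusion: proof of Theorem 5.1.** If $N<nL$, both sums are at most $N\le\varepsilon(N)$. Otherwise, Lemmas C.1 and C.2 give

$$\sum_tA_t\le322L\sum_tV_t+20nTe^{-2L}\le\varepsilon(N).$$

Lemma C.4 completes the proof. ∎

### C.3. Proofs of the core lemmas

*Proof of Lemma C.1.* Let $\bar W_i$ be the sum of the $\bar w(i)$ over the calls so far. Apply Lemma C.5 with $x=\omega/2$, and take a union bound over arms and subroutines. With probability at least $1-1/T$, we always have $|y_i-\bar W_i^{1/2}|\le\omega/2$. Assume this event.

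Groups only split. Hence, by (5), arms $i<i'$ in the same group satisfy $\bar W_i\ge\bar W_{i'}$, and therefore $y_{i'}\le y_i+\omega$.

Consider the refinement of a group with a correct quota. An arm with $y_i>y^++\omega$ precedes, in the true order, all $b+c$ arms not labeled as leaders. So it is a leader. An arm with $y_i<y^+-\omega$ is preceded by at least $a+1$ arms of the group, so it is not a leader. Thus true and labeled leaders agree outside $C^+$, and they are equally numerous inside $C^+$. The same holds for decoys and $C^-$. Every new group either contains or avoids each of $C^+$ and $C^-$, so the new quotas are correct.

After a refinement, the values $y_i$ within a group differ by at most $4\omega$. The values $\bar W_i^{1/2}$ then differ by at most $5\omega$. While $i$ and $i'$ share a group, the differences $\bar w(i)-\bar w(i')$ all have the same sign. Summing over these calls among the first $N$, and bounding the last term by one, gives

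$$\sum_t|\bar w_t(i)-\bar w_t(i')|\le B_i:=1+25\omega^2+10\omega\,\bar W_i(N)^{1/2}.$$

Fix $i$. The sets $R_t(i)$ decrease over time. Order their arms by the last call in which they belong to $R_t(i)$, latest first. While the $m$th arm is present, $|R_t(i)|\ge m$. So the averages of $\sigma_t(i,\cdot)$ over $R_t(i)$ sum to at most $2B_i\sum_{m\le n}1/m\le2LB_i$. The same holds for $O_t(i)$.

Finally, $\sum_i\bar W_i(N)=N$ and $N\ge nL$ imply

$$\sum_iB_i\le201nL+29\sqrt{LnN}\le230\sqrt{LnN}.$$

Multiplying by $4L$ proves the claim. ∎

*Proof of Lemma C.2.* Consider a group with $r=|R|\ge1$ and $b=|O|\ge1$, since the other groups contribute nothing. The number $H=|S\cap O|$ is hypergeometric with mean $\kappa=rb/(r+b)$. Given $S$ with $H\ge1$, the expected contribution of the group to $D$ is

$$\frac1H\sum_{o\in S\cap O}\ \sum_{i\in R\setminus S}\big|p_o(S)-p_i(S-o+i)\big|.$$

If $H\ge\kappa/(16L)$, then $1/H\le16L(1/r+1/b)$. By (5), this case contributes in expectation at most

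$$16L\Big(\frac1r+\frac1b\Big)\sum_{i\in R,\,o\in O}|w(i)-w(o)|.$$

These bounds sum to at most $16LV$ over the groups.

The event $1\le H<\kappa/(16L)$ requires $\kappa>16L$ and $H<\kappa/2$. The Chernoff bound also holds for sampling without replacement (Hoeffding, 1963, Theorem 4). So this event has probability at most $e^{-\kappa/8}\le e^{-2L}$. On it, the group contributes at most $|C|$. ∎

*Proof of Lemma C.3.* For $i\in S$, put $X_i=\mu_i+\xi_i$, $Y_i=\mu_{\pi(i)}+\xi_i$ and $\delta_i=|\mu_{\pi(i)}-\mu_i|$. It suffices to show that the maximizers of $X$ and $Y$ differ with probability at most $2D$. For a raised arm $g$ and a lowered arm $d$,

$$\Delta_g=\mathbb P\big(X_g<\max_{i\ne g}X_i<Y_g\big),\qquad\Delta_d=\mathbb P\big(Y_d<\max_{i\ne d}X_i<X_d\big). \tag{6}$$

Suppose that $d$ maximizes $X$ and that $g\ne d$ maximizes $Y$. If $Y_g>X_d$, then $g$ is raised and its event in (6) occurs. Otherwise, almost surely $Y_d<Y_g<X_d$, so $d$ is lowered. In that case, either its event in (6) occurs, or $g$ is raised and

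$$\max_{i\ne d}X_i<Y_d<Y_g<X_d. \tag{7}$$

We show that, for each lowered $d$ and raised $g$, event (7) is no more likely than

$$\max_{i\ne d}X_i<X_d<Y_g. \tag{8}$$

For fixed $g$, the events (8) are disjoint and contained in the event defining $\Delta_g$. Hence the events (7) have total probability at most $D$, which proves the lemma.

Condition on $\xi_d+\xi_g$ and on all other noise variables. Let $u=X_d-Y_g$, so that $\xi_d-\xi_g=u+m$ with $m=\mu_{\pi(g)}-\mu_d$. We have $m\ge0$, because $\pi(g)$ is a leader and $d$ is an outsider. The conditional density of $\xi_d-\xi_g$ is even and log-concave, and hence nonincreasing in $|u+m|$. Since $X_d+Y_g$ is fixed, $\min(X_d,Y_g)$ is decreasing in $|u|$.

Put $u_0=\max(\delta_d-\delta_g,0)$ and $X^\circ=\max_{i\ne d,g}X_i$, with $X^\circ=-\infty$ if $l=2$. Event (7) implies

$$u_0<u<u_0+\delta_g\quad\text{and}\quad\min(X_d,Y_g)>X^\circ,$$

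while event (8) is equivalent to

$$-\delta_g<u<0\quad\text{and}\quad\min(X_d,Y_g)>X^\circ.$$

On the first interval, the reflection $u\mapsto u'=u_0-u$ satisfies $|u'|\le u$ and $|u'+m|\le u+m$. It therefore maps (7) into (8) without decreasing the density. ∎

*Proof of Lemma C.4.* **The report.** For $i\in M_j$, let $P_i=p_i(M_j)$ and $e_i=\mathbb E|p_{\pi^{-1}(i)}(S)-P_i|$. Lemma C.3 gives $\sum_ie_i\le4\,\mathbb E\,D$. For distinct $i,i'\in R$ in a group with $r=a+c$, we claim

$$|P_i-P_{i'}|\le4(e_i+e_{i'})+2|w(i)-w(i')|. \tag{9}$$

If $b\le r$, each arm is drawn with probability $s=r/(r+b)\ge\frac12$, and $|w(i)-sP_i|\le e_i$. This gives (9).

If $b>r$, both arms are missing from $S$ with probability $\frac{b(b-1)}{(b+r)(b+r-1)}\ge\frac14$. On that event, $p_{\pi^{-1}(i)}(S)$ and $p_{\pi^{-1}(i')}(S)$ have the same law. This again gives (9).

Sum (9) over the leaders $i$ and decoys $i'$ of each group with $r\ge1$:

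$$\Phi:=\sum_C\frac1r\sum_{i,i'}|P_i-P_{i'}|\le16\,\mathbb E\,D+2V\le A. \tag{10}$$

In every state, $\mathbb E_tZ=\sum_C\frac ar\sum_{i\in R}\mathbb E\,p_{\pi^{-1}(i)}(S)$. Moreover,

$$q_j-\sum_C\frac ar\sum_{i\in R}P_i=\sum_C\frac1r\sum_{i,i'}(P_i-P_{i'}).$$

Hence $|\mathbb E_tZ-q_j|\le\sum_ie_i+\Phi\le20\,\mathbb E\,D+2V=A$.

**The utility outside the probing state.** By Lemma C.3, in every state,

$$U(M_j)-U(S)\le4D+\sum_{g\text{ raised}}p_g(S)\,(v_{\pi(g)}-v_g). \tag{11}$$

Outside the probing state, every raised $g$ satisfies $p_g(S)\le\frac12+A+4D$, for the following reasons.

- Let $j\ge2$, and take a leader $h\ne\pi(g)$. If $h\in S$, then $p_g(S)\le\frac12$ by (M1). Otherwise $h=\pi(g')$ for a raised $g'$, and (M2) gives $p_g(S)\le p_g(S-g'+h)+\Delta_{g'}\le\frac12+D$.
- Let $j=1$. The group of arm 1 contains the outsider $g$, so it also contains $c\ge1$ decoys. Each such decoy $i'$ satisfies $P_1\le\frac12+\frac12(P_1-P_{i'})$. Averaging and using $r\le2c$ gives $P_1\le\frac12+\Phi$. Now apply (10) and Lemma C.3.

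If $A+4D\le\frac14$, then Lemma C.6 with $z=\mu_g$ bounds (11) by $88\Gamma D$. Otherwise, $U(M_j)-U(S)\le1\le4A+16D$. Thus

$$U(M_j)-\mathbb E\,U(S)\le88\,\Gamma\,\mathbb E\,D+4A\le9\,\Gamma A.$$

**The utility in the probing state.** Here the group $C$ has $R=\{1\}$. Write $S\cap C=\{g\}$ and $S'\cap C=\{g,g'\}$. For $i\in\{g,g'\}$, let $\phi_i(x)$ be the probability that $i$ wins in $S'$ when its location is changed to $x$. Put $I_i=\phi_i(\mu_1)-\phi_i(\mu_i)\ge0$.

Let $\tau$ transpose $1$ and $i$. Then $\phi_i(\mu_1)\le p_1(\tau S')$. This is an equality unless $1\in S'\setminus\{i\}$, and in that case it holds because arm 1 does at least as well against $i$ as against a copy of itself. By (5),

$$\mathbb E\,(I_g+I_{g'})\le\sum_{i\in C}\big(w'(1)-w'(i)\big)\le V. \tag{12}$$

Let $h<h'$ be the arms $g,g'$ in their true order. The quantity $2\phi_{h'}(\mu_h)\le1$ is the probability that one of two copies of $h$ beats all of $S'\setminus C$. It is therefore at least $\max(p_g(S),p_{g'}(S'))$. Lemma C.6 with $z=\mu_h$ gives

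$$\max\big\{p_g(S)(v_1-v_g),\ p_{g'}(S')(v_1-v_{g'})\big\}\le2\phi_{h'}(\mu_h)(v_1-v_{h'})\le168\,\Gamma I_{h'}.$$

By (11), it follows that $U(M_1)-U(S)\le4D+168\Gamma I_{h'}$.

To compare $S$ with $S'$, first replace the dropped arm with a copy of arm 1, which cannot lower the utility. Then turn this copy into $g'$. This shows

$$U(S)-U(S')\le I_{g'}+p_{g'}(S')(v_1-v_{g'})\le I_{g'}+168\,\Gamma I_{h'}.$$

By (12), the expected loss is at most $4\,\mathbb E\,D+337\,\Gamma V\le200\,\Gamma A$ for either outcome of the coin. ∎

### C.4. Technical results

**Lemma C.5.** *Let $W_t$ be a sum of $t$ adapted $\{0,1\}$-valued variables, and let $\bar W_t$ be the sum of their conditional means. Then, for $x>0$,*

$$\mathbb P\big(\exists t\le T:\ |W_t^{1/2}-\bar W_t^{1/2}|>x\big)\le2(T+1)e^{-x^2}.$$

*Proof.* For every real $s$, the process $\exp(sW_t-(e^s-1)\bar W_t)$ is a nonnegative supermartingale. Fix $k\in\{0,\dots,T\}$ and $m=(\sqrt k\pm x)^2$, where the minus sign is only needed if $\sqrt k>x$. Take $e^s=\sqrt{k/m}$, with $s\to-\infty$ if $k=0$.

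Suppose that $W_t=k$ and that $m$ lies between $k$ and $\bar W_t$. Then the exponent is at least

$$k\ln\sqrt{k/m}-\sqrt{km}+m\ge(\sqrt k-\sqrt m)^2=x^2.$$

Ville's maximal inequality and a union bound over $k$ and the sign complete the proof. ∎

**Lemma C.6.** *Consider a log-concave selector with preciseness at least $\gamma$. Let $\phi(x)$ be the probability that an arm with location $x$ beats $l-1$ arms with fixed locations. If $i<i'$, $z\in[\mu_{i'},\mu_i]$ and $\phi(z)\le\frac34$, then*

$$\phi(z)\,(v_i-v_{i'})\le84\,\Gamma\,\big(\phi(\mu_i)-\phi(\mu_{i'})\big).$$

*Proof.* The isoperimetric constant $\mathrm{Is}(\nu)$ of a probability measure $\nu$ is the largest $c$ such that

$$\liminf_{h\downarrow0}\frac{\nu(E^h)-\nu(E)}h\ge c\min\big(\nu(E),1-\nu(E)\big)$$

for all Borel sets $E$, where $E^h$ is the Euclidean $h$-neighborhood. Bobkov & Houdré (1997, Theorems 1.1 and 1.3) prove that $\mathrm{Is}(\nu^{\otimes l})\ge\mathrm{Is}(\nu)/(2\sqrt6)$, and that on the line $\mathrm{Is}(\nu)$ is the essential infimum of $f/\min(F,1-F)$ over $\{0<F<1\}$. For log-concave $f$, the ratio $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing. So $\mathrm{Is}(\nu)=2f(m_f)$.

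If $E$ is the set of noise vectors for which location $x$ wins, then location $x+\sqrt2h$ wins on $E^h$. Hence $\phi'\ge f(m_f)\min(\phi,1-\phi)/\sqrt{12}$ almost everywhere.

The claim is immediate if $\phi(\mu_i)-\phi(\mu_{i'})\ge\phi(z)/6$. Otherwise, $\min(\phi,1-\phi)\ge\phi(z)/6$ throughout $[\mu_{i'},\mu_i]$, because $\phi(z)\le\frac34$. Integrating the derivative of the monotone function $\phi$ and using (1) gives

$$\phi(\mu_i)-\phi(\mu_{i'})\ge\frac{\gamma\,(v_i-v_{i'})\,\phi(z)}{24\sqrt{12}}.$$

Since $24\sqrt{12}<84$, the lemma follows. ∎

## D. Proofs of Theorems 5.2 and 5.3

*Proof of Theorem 5.2.* The reports lie in $[0,2]$. By the Azuma-Hoeffding inequality, with probability at least $1-1/T$, the first $N$ reports of every subroutine satisfy $|\sum_t(Z_t-\mathbb E_tZ_t)|\le2\sqrt{NL}$ for all $N$. Assume this event and the event of Theorem 5.1. Their failure adds at most 2 to the expected regret.

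We then have $|\sum_tZ_t-Nq_j|\le2\varepsilon(N)$, so every completed test finds the sign of $q_j-\frac12$. If the search ends, then $q_{j_+-1}\le\frac12\le q_{j_+}$, and Lemma A.3 gives $U(M_{j_+})\ge U^*/2$.

Suppose that the test of $j$ occupies $N$ rounds, whether or not it is completed. It had not stopped after $N-1$ rounds, so $N|q_j-\frac12|\le4\varepsilon(N)+1$. Since $q_{j-1}\le q_j$, Lemma A.3 yields

$$N\big(U^*/2-U(M_j)\big)\le N\,|q_j-\tfrac12|\le4\varepsilon(N)+1.$$

Let $N_j$ be the total number of calls of LDR($j$). At most $\lceil\log_2l\rceil+1$ of these numbers are positive, and they sum to $T$. By Theorem 5.1 and the Cauchy-Schwarz inequality,

$$\sum_t\big(U^*/2-\mathbb E_tU(S_t)\big)\le\sum_j205\,\Gamma\,\varepsilon(N_j)=O\big(\Gamma L^3\sqrt{nT}\big).$$

Taking expectations completes the proof. ∎

*Proof of Theorem 5.3.* Write $\Lambda=\Lambda_l$, $\rho=(1-2\eta)/\Lambda$ and $K=|\mathcal J|=O(L/\eta)$. The update of $G_k$ is $Z\kappa_k$, where

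$$\kappa_k=\frac{1_{\{k=J\}}-\nu_J\min(1,k/J)}{\lambda_J}.$$

We have $\nu_J\le1$ and $\lambda_J\ge(1-\eta)\nu_J/\Lambda+\eta/K$. Hence $|\kappa_J|\le K/\eta$, and $|\kappa_k|\le2\Lambda$ for $k\ne J$. In particular, $\|Z\kappa\|_2\le4\Lambda K/\eta$.

The definition of $\nu$ gives $\sum_kc_k\kappa_k=0$. As $c$ is the positive part $G_+$ of $G$,

$$\|(G+Z\kappa)_+\|_2^2\le\|G_++Z\kappa\|_2^2=\|G_+\|_2^2+\|Z\kappa\|_2^2.$$

Thus $G_k\le4\Lambda K\sqrt T/\eta$ at the end, for every $k\in\mathcal J$.

Take the expectation of $G_k=\sum_tZ_t\kappa_{k,t}$, and replace $\mathbb E_tZ_t$ with $q_{J_t,t}$. By Theorem 5.1, applied to each subroutine, this changes the expectation by at most $(K/\eta+2\Lambda K)(\varepsilon(T)+1)$. Averaging over $J_t\sim\lambda_t$ then gives, for $k\in\mathcal J$,

$$\sum_tq_{k,t}\le\mathbb E\sum_t\sum_{j\in\mathcal J}\nu_{j,t}\,q_{j,t}\min(1,k/j)+\frac{3\Lambda K}\eta\,\varepsilon(T). \tag{13}$$

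For arbitrary $k\in[n]$, let $k^+$ be the smallest element of $\mathcal J$ that is at least $\min(k,l)$. Then $k^+\le(1+\eta)k$ and $q_{k,t}\le q_{k^+,t}$. Since $(1+\eta)\rho\le(1-\eta)/\Lambda$, we also have

$$\rho\,\nu_j\min(1,k^+/j)\le\lambda_j\min(1,k/j).$$

Apply (13) to $k^+$, multiply by $\rho$, and use Lemma A.1:

$$\rho\sum_tq_{k,t}\le\mathbb E\sum_tQ_{k,t}(M_{J_t})+\frac{3K}\eta\,\varepsilon(T).$$

Now multiply by $v_k-v_{k+1}$ and sum over $k$. By (2),

$$\rho\sum_tU_t^*\le\mathbb E\sum_tU_t(M_{J_t})+\frac{3K}\eta\,\varepsilon(T).$$

By Theorem 5.1, replacing $M_{J_t}$ with the offered subset $S_t$ costs at most $200\,\Gamma K\varepsilon(T)+1$ in expectation. The total is $O(\Gamma\eta^{-2}L^{7/2}\sqrt{nT})$. ∎
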